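# The Limits of Subsumption in Symbolic Execution of Constrained Horn Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward execution of constrained Horn clauses, as formalized by Weiser, Esen and Rümmer, derives goals by hyper-SLD resolution and discards those that a subsumption test finds redundant. We determine how far this test can be strengthened, considering sound, monotone tests that extend θ-subsumption and treat constraints up to equivalence. Over linear integer arithmetic, every proper extension that compares goals in pairs diverges, under all strategies, on a system that θ-subsumption can finish in two steps. Among the tests that are invariant under definable re-encodings, those that never lose termination relative to θ-subsumption form a single chain: for some $m\in\{1,2,\dots,\infty\}$, the test asks that any $m$ solutions of a goal be covered by one substitution. Every member of the chain other than θ-subsumption is polynomial-time equivalent to entailment between goals. The same classification holds for forward execution. Over bit-vectors, we construct systems of size $O(n)$ on which every pairwise test needs derivations of depth at least $2^{2^{2^n}}$, whereas entailment needs $O(2^n)$ breadth-first rounds. For pairwise disjunctive subsumption, this triple exponential is tight.

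**Keywords:** Constrained Horn clauses, Symbolic execution, Subsumption, Termination, Lower bounds

## 1 Introduction

Many verification tools reduce the safety of a program to the satisfiability of constrained Horn clauses (CHCs). Weiser, Esen and Rümmer [1] solve such clauses by symbolic execution. Their forward procedure FE derives facts, their backward procedure BE derives goals, and either one can report satisfiability once every new clause is redundant. Redundancy is left to a subsumption test, for which they give three criteria of increasing strength: θ-subsumption, disjunctive subsumption by one clause, and disjunctive subsumption by a set of clauses. On goals, the last of these is logical entailment. One would expect every test in this range to be a reasonable compromise between the cost of a check and the amount of pruning. We show that most natural compromises destroy termination.

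Our first result concerns tests that compare a new goal with one stored goal at a time. Over linear integer arithmetic (LIA), such a test cannot be improved beyond θ-subsumption at all. If it soundly discards even one further goal, then there is a system on which it diverges under every strategy, although θ-subsumption needs two steps.

Our second result identifies the safe improvements. We consider tests that are *invariant*, meaning that they depend on how a goal is covered and not on how its solutions are encoded. All three criteria of [1] are invariant, as are their restrictions to a budget of clauses or substitutions. Over LIA, the invariant tests that preserve termination form one infinite chain from θ-subsumption to entailment. Its intermediate members are no easier to decide than entailment, up to polynomial-time reductions.

Our third result measures the effect over bit-vectors, where the number $K$ of ground atoms is finite. With entailment, breadth-first BE stops within $K$ rounds. With a pairwise test it can need $2^{2^{\Omega(K)}}$ rounds. These rounds play the role of $k$ when BE is read as a generalization of $k$-induction [1, 4].

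In summary, we contribute the following:

1. A chain of subsumption criteria that preserve termination (Section 3).
2. A proof that, over LIA, no proper pairwise extension of θ-subsumption does so (Section 4).
3. A proof that, over LIA, the chain contains all invariant criteria that preserve termination, for BE and for FE (Section 5).
4. A tight triply exponential bound for pairwise disjunctive subsumption over bit-vectors (Section 6).

### 1.1 Motivating Example

Consider the following satisfiable clauses over LIA:

$$
\begin{aligned}
\bot &\leftarrow E(z)\land \mathit{odd}(z) &&(1)\\
\bot &\leftarrow S &&(2)\\
S &\leftarrow E(x)\land E(y)\land \mathit{odd}(x+y) &&(3)\\
E(x) &\leftarrow W(x,n) &&(4)\\
E(x+1) &\leftarrow W(x,n) &&(5)\\
W(x,n) &\leftarrow W(x,n+1) &&(6)\\
\bot &\leftarrow W(x,0) &&(7)
\end{aligned}
$$

Resolving (2) with (3) gives the goal $G:\ \bot\leftarrow E(x)\land E(y)\land\mathit{odd}(x+y)$. The pair consisting of (1) and $G$ is the example that motivates disjunctive subsumption in [1, Section 7]. Goal (1) entails $G$, because an odd sum has an odd summand, but no single substitution shows this.

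With θ-subsumption, $G$ is kept. Resolving its two atoms with (4) and (5) yields

$$\bot\leftarrow W(x,n)\land W(y,n')\land \mathit{odd}(x+y+1).$$

This goal θ-subsumes every goal that contains a $W$-atom: map both of its atoms to that atom. All remaining resolvents contain a $W$-atom, so BE stops after two steps.

With disjunctive subsumption by one clause, $G$ is always discarded. Goal (1) then produces two goals, one excluding $W(x,n)$ for odd $x$ and one for even $x$. Meanwhile, (6) and (7) produce $\bot\leftarrow W(x,i)$ for $i=1,2,\dots$. None of these is entailed by a single other goal, so BE never stops. The case distinction that justified discarding $G$ has been spread over two clauses, and the test cannot put it together again.

## 2 Preliminaries

### 2.1 Goals and Resolvents

The background structure is either the integers with addition and order, or bit-vectors. A *constraint* is a first-order formula over this structure. A set or function is *definable* if a constraint describes it. Fresh uninterpreted predicates are always available.

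We write *goals* in the normal form

$$G:\quad \bot\leftarrow P_1(\bar x_1)\land\dots\land P_k(\bar x_k)\land\varphi(\bar x), \tag{8}$$

where $\bar x=\bar x_1\cdots\bar x_k$ consists of distinct variables. Argument terms are moved into $\varphi$, and all other variables are existentially quantified there. We identify goals that differ only in variable names, in the order of atoms, or by equivalent constraints.

An assignment satisfying $\varphi$ turns the atoms of $G$ into a $k$-tuple $a$ of ground atoms, called a *solution*. We identify $a$ with the values of $\bar x$ when convenient, and write $\mathrm{Sol}(G)$ for the set of solutions. A set $I$ of ground atoms *violates* $G$ if it contains all atoms of some solution. Thus $\mathcal G\models G$ holds when every $I$ that violates $G$ violates a member of $\mathcal G$.

A *rule* has an atom as its head and at least one atom in its body. A hyper-SLD step [1] chooses a non-empty set of positions of a goal, and a rule for each chosen position, and resolves them simultaneously. The solutions of the *resolvent* arise from solutions of the goal as follows: each chosen atom is replaced by the body of a ground instance of its rule that has this atom as head and a true constraint. We write $\mathit{HSLD}(\mathcal R,\mathcal G)$ for the finite set of resolvents of goals in $\mathcal G$ with rules in $\mathcal R$.

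### 2.2 Subsumption Criteria

A *match* from a goal $C$ to a goal $G$ is a map $\theta$ from the positions of $C$ to those of $G$ that preserves predicates. It need not be injective. Its *piece* is

$$[C,\theta]=\{a\in\mathrm{Sol}(G)\mid a\circ\theta\in\mathrm{Sol}(C)\}.$$

The *pieces of* $(\mathcal G,G)$ are those obtained from all $C\in\mathcal G$ and all matches. Testing the sets $I$ that consist of the atoms of one solution shows that $\mathcal G\models G$ if and only if these pieces cover $\mathrm{Sol}(G)$.

We always allow goals without solutions to be discarded. Otherwise, the three criteria of [1, Section 7] read as follows:

- *θ-subsumption*, $\mathcal G\vdash_\infty G$: one piece equals $\mathrm{Sol}(G)$.
- *Pairwise disjunctive subsumption*, $\mathcal G\vdash_{\mathrm{pw}}G$: the pieces of one $C\in\mathcal G$ cover $\mathrm{Sol}(G)$.
- *Entailment*, $\mathcal G\models G$: all pieces together cover $\mathrm{Sol}(G)$.

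**Definition 1.** A *criterion* is a relation $\vdash$ between finite sets of goals and goals that contains $\vdash_\infty$, is contained in $\models$, and is preserved when the set on the left grows. It has *fan-in at most* $d$ if $\mathcal G\vdash G$ implies that some set of at most $d$ members of $\mathcal G$ entails $G$. It is *pairwise* if it has fan-in at most $1$.

The pairwise criteria are thus the criteria between $\vdash_\infty$ and $\vdash_{\mathrm{pw}}$. We do not require criteria to be decidable.

### 2.3 Runs

A *system* consists of a finite set $\mathcal R$ of rules and a finite set of input goals. A goal is *derivable* if it is obtained from an input goal by zero or more hyper-SLD steps.

A *$\vdash$-run* starts with the input goals as its *state*. Each *step* adds a resolvent $G$ of a goal of the current state $\mathcal H$ such that $\mathcal H\nvdash G$. A state is *saturated* if no step is possible. A run is *fair* if every resolvent of a goal in one of its states is subsumed by one of its states. The breadth-first strategy is fair. It works in *rounds*, each of which tries all resolvents of the goals present at the start of the round.

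Facts have no influence on these steps, and on a satisfiable clause set BE terminates exactly when it reaches a saturated state. We therefore omit facts. Our lower bounds hold with any facts that keep the clauses satisfiable, for instance with none.

**Definition 2.** A criterion *can saturate* a system if one of its runs reaches a saturated state. It *preserves termination* if it can saturate every system that $\vdash_\infty$ can saturate.

A criterion that fails to preserve termination therefore fails under every strategy.

## 3 A Chain of Criteria That Preserve Termination

Entailment asks that each solution lie in a piece, and θ-subsumption asks that all solutions lie in the same piece. We interpolate between the two.

**Definition 3.** For an integer $m\ge1$, let $\mathcal G\vdash_m G$ hold if any $m$ solutions of $G$, not necessarily distinct, lie in a common piece of $(\mathcal G,G)$.

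Then $\vdash_1$ is entailment, and $\vdash_m$ contains $\vdash_{m+1}$. Since there are finitely many pieces, the intersection of all $\vdash_m$ is $\vdash_\infty$. For $m=1$, part (b) of the next lemma is the monotonicity lemma of [1, Section 5.2].

**Lemma 1.** *Let $1\le m\le\infty$.*

*(a) If $\mathcal G\vdash_m H$ for all $H\in\mathcal H$, and $\mathcal H\vdash_m G$, then $\mathcal G\vdash_m G$.*

*(b) If $\mathcal G\vdash_m G$ and $G'$ is a resolvent of $G$, then $\mathcal G\cup\mathit{HSLD}(\mathcal R,\mathcal G)\vdash_m G'$.*

*Proof.* It suffices to treat finite $m$.

(a) Solutions $a_1,\dots,a_m$ of $G$ lie in a piece $[H,\theta]$ with $H\in\mathcal H$. The solutions $a_l\circ\theta$ of $H$ lie in a piece $[C,\eta]$ with $C\in\mathcal G$. Hence all $a_l$ lie in $[C,\theta\circ\eta]$.

(b) Let $b_1,\dots,b_m$ be solutions of $G'$, arising from solutions $a_1,\dots,a_m$ of $G$. Choose a piece $[C,\theta]$ that contains all $a_l$. Obtain $C'$ from $C$ by resolving every position $p$ for which $\theta(p)$ was resolved in $G$, using the same rule. If there is no such position, put $C'=C$.

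Let $\theta'$ agree with $\theta$ on unresolved atoms, and let it send the $r$-th atom introduced at $p$ to the $r$-th atom introduced at $\theta(p)$. The rule instances that turn $a_l$ into $b_l$ also turn $a_l\circ\theta$ into $b_l\circ\theta'$. Hence all $b_l$ lie in $[C',\theta']$. ∎

The next two statements follow the argument for prunable rewriting operators of König et al. [3].

**Lemma 2.** *Let $\vdash$ be a criterion contained in $\vdash_m$. In a fair $\vdash$-run, every derivable goal is $\vdash_m$-subsumed by some state. In particular, a saturated state of a run, under any criterion, entails every derivable goal.*

*Proof.* We use induction on the derivation. The claim is clear for input goals. Suppose that a state $\mathcal H$ satisfies $\mathcal H\vdash_m G$, and let $G'$ be a resolvent of $G$. By fairness, some state subsumes every member of the finite set $\mathcal H\cup\mathit{HSLD}(\mathcal R,\mathcal H)$. By Lemma 1, that state $\vdash_m$-subsumes $G'$. For the last claim, take $m=1$ and note that a run ending in a saturated state is fair. ∎

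**Theorem 3.** *For $1\le m\le\infty$ and any system, the following are equivalent:*

1. *Some finite set of derivable goals $\vdash_m$-subsumes every derivable goal.*
2. *Every fair $\vdash_m$-run reaches a saturated state.*
3. *The criterion $\vdash_m$ can saturate the system.*

*In particular, $\vdash_m$ preserves termination.*

*Proof.* Assume (1). By Lemma 2, a fair run reaches a state that subsumes each member of the finite set. By Lemma 1(a), this state subsumes all derivable goals, so it is saturated. Next, (2) implies (3) because fair runs exist, and (3) implies (1) by Lemma 2. Finally, condition (1) for $\vdash_\infty$ implies condition (1) for $\vdash_m$. ∎

**Example 1.** Over LIA, every level of the chain saturates more systems than the next. Take the rule $Z(n)\leftarrow Z(n+1)$ and the goals

$$\bot\leftarrow P(x)\land Z(0)\land 0\le x\le m,\qquad \bot\leftarrow P(x)\land 0\le x\le m\land x\ne j\quad(0\le j\le m).$$

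The initial state is saturated for $\vdash_m$. With $\vdash_{m+1}$, the variants of the first goal with $Z(1),Z(2),\dots$ must all be added.

## 4 Losing Termination by Stronger Subsumption

We now turn any single pruning decision that goes beyond θ-subsumption into a system on which that decision is harmful.

### 4.1 The Construction

If $\mathcal G\models G$, the *cover number* $c(\mathcal G,G)$ is the least number of pieces that cover $\mathrm{Sol}(G)$. It is at most $1$ exactly when $\mathcal G\vdash_\infty G$. For goals $H$ and $H'$, let $H\otimes H'$ be the goal that has the atoms and constraints of both, on disjoint variables.

Fix $\mathcal G\models G$ with $c=c(\mathcal G,G)\ge2$, and write $G$ as in (8). Let $\mathcal A$ be an auxiliary system with one input goal $A_0$. We assume that $A_0$ has at least one atom and that $\mathcal A$ shares no predicate with $\mathcal G$ or $G$. Take fresh predicates $S$ and $W$, and put

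$$D:\quad\bot\leftarrow W(\bar x)\land\varphi(\bar x).$$

The input goals of the system $\Sigma(\mathcal G,G,\mathcal A)$ are the members of $\mathcal G$, the goal $\bot\leftarrow S$, and $D\otimes A_0$. Its rules are those of $\mathcal A$ together with

$$
\begin{aligned}
S&\leftarrow P_1(\bar x_1)\land\dots\land P_k(\bar x_k)\land\varphi(\bar x),\\
\rho_j:\quad P_j(\bar x_j)&\leftarrow W(\bar x)\land\varphi(\bar x)\qquad(1\le j\le k).
\end{aligned}
$$

For a match $\theta$ from a goal $C$ to $G$, let $C_\theta$ be obtained by resolving each position $p$ of $C$ with $\rho_{\theta(p)}$. This goal has only $W$-atoms. For every $a\in\mathrm{Sol}(G)$,

$$(W(a),\dots,W(a))\in\mathrm{Sol}(C_\theta)\iff a\in[C,\theta]. \tag{9}$$

So resolution turns each piece into a separate goal. Applying the same operation to $G$ with the identity match gives a goal $G^*$ for which the left side of (9) holds for all $a\in\mathrm{Sol}(G)$.

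**Lemma 4.** *Let $\vdash$ be a criterion with $\mathcal G\vdash G$. In $\Sigma(\mathcal G,G,\mathcal A)$, the following hold.*

*(a) θ-subsumption can reach a saturated state in two steps.*

*(b) Every goal in a state of a $\vdash$-run is $\bot\leftarrow S$, or is $D\otimes A$ with $A$ derivable in $\mathcal A$, or is derived from a member of $\mathcal G$ by the rules $\rho_j$. If a goal of the last kind has only $W$-atoms, then it is $C_\theta$ for some $C\in\mathcal G$ and some match $\theta$ from $C$ to $G$.*

*(c) A $\vdash$-run needs at least $c$ steps to reach a saturated state.*

*Proof.* Since $c\ge2$, a member of $\mathcal G$ without atoms has no solution. Such members can be ignored.

(a) The resolvent of $\bot\leftarrow S$ is $G$. It is not θ-subsumed, because $c\ge2$, so we add it. Its resolvent $G^*$ has solutions, and no stored goal has a match into it. We add $G^*$ as well.

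Every other resolvent of a stored goal has an atom that was introduced by some $\rho_j$ or that comes from $D$. In each solution, this atom is $W(a)$ for some $a\in\mathrm{Sol}(G)$. Mapping all atoms of $G^*$ to this atom shows that the resolvent is θ-subsumed.

(b) Every state contains $\mathcal G$, so $G$ is never added. Only the rules $\rho_j$ apply to goals derived from $\mathcal G$, and only the rules of $\mathcal A$ apply to goals $D\otimes A$. No rule has head $W$. If a goal derived from $C\in\mathcal G$ has only $W$-atoms, then each position $p$ of $C$ was resolved exactly once, say with $\rho_{\theta(p)}$, and $\theta$ is a match.

(c) A saturated state entails $G^*$ by Lemma 2. For each $a\in\mathrm{Sol}(G)$, the set $\{W(a)\}$ violates $G^*$, and hence a goal of the state. By (b) and (9), that goal is some $C_\theta$ with $a\in[C,\theta]$. The state therefore contains at least $c$ goals of this form, and none of them is an input goal. ∎

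### 4.2 Criteria of Bounded Fan-In

Call a derivable goal $A$ of $\mathcal A$ *$d$-essential* if every set of at most $d$ derivable goals that entails $A$ contains $A$.

**Lemma 5.** *Let $\vdash$ have fan-in at most $d<c$, and let $\mathcal G\vdash G$. Let $A_1,A_2,\dots$ be a finite or infinite sequence of $d$-essential goals of $\mathcal A$, where $A_{i+1}$ is a resolvent of $A_i$ for all $i\ge 0$. Then every saturated state of a $\vdash$-run on $\Sigma(\mathcal G,G,\mathcal A)$ contains all the goals $D\otimes A_i$.*

*Proof.* Suppose the state contains $D\otimes A_{i-1}$. Being saturated, it subsumes $D\otimes A_i$. So some set $\mathcal H$ of at most $d$ of its goals entails $D\otimes A_i$. The goals $C_\theta$ in $\mathcal H$ correspond to fewer than $c$ pieces. Choose $a\in\mathrm{Sol}(G)$ outside all these pieces.

Let $I$ consist of the atoms of any solution of $A_i$. Then $I\cup\{W(a)\}$ violates $D\otimes A_i$, and hence a member of $\mathcal H$. By Lemma 4(b) and (9), this member has the form $D\otimes A$, and $I$ violates $A$. Thus the goals $A$ with $D\otimes A\in\mathcal H$ entail $A_i$. As $A_i$ is $d$-essential, it is one of them. ∎

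Let $\mathcal Z$ be the LIA system with the rule $Z(n)\leftarrow Z(n+1)$ and the goal $\bot\leftarrow Z(0)$. Its derivable goals are $Z_i:\ \bot\leftarrow Z(i)$ for $i\ge0$, and each is $d$-essential for every $d$.

**Theorem 6.** *Over LIA, let $\vdash$ have fan-in at most $d\ge1$, and suppose that $\mathcal G\vdash G$ for some pair with $c(\mathcal G,G)>d$. Then there is a system that θ-subsumption can saturate in two steps and that $\vdash$ cannot saturate. In particular:*

*(a) θ-subsumption is the only pairwise criterion that preserves termination.*

*(b) No criterion of bounded fan-in that contains $\vdash_{\mathrm{pw}}$ preserves termination.*

*Proof.* Take $\Sigma(\mathcal G,G,\mathcal Z)$. Lemma 4(a) gives the two-step run. By Lemma 5, a saturated state for $\vdash$ would be infinite.

For (a), any criterion other than $\vdash_\infty$ subsumes in some pair with cover number at least $2$. For (b), the goal $\bot\leftarrow P(x)\land x=0$ entails $\bot\leftarrow P(x_0)\land\dots\land P(x_d)\land\bigvee_l x_l=0$, and the cover number is $d+1$. ∎

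## 5 Classification of Invariant Criteria

Theorem 6 leaves room for criteria that use unboundedly many clauses or a bounded number of substitutions. We now classify all criteria that depend only on the pattern of the cover. The background theory in this section is LIA.

### 5.1 Invariance

**Definition 4.** A criterion $\vdash$ is *invariant* if $\mathcal G\vdash G$ implies $\mathcal G'\vdash G'$ whenever there is a definable bijection $f:\mathrm{Sol}(G)\to\mathrm{Sol}(G')$ with the following property. For each $C\in\mathcal G$ that has a non-empty piece, there is $C'\in\mathcal G'$ such that $f$ maps every piece of $C$ into a piece of $C'$.

**Example 2.** The criteria $\vdash_m$ and $\vdash_{\mathrm{pw}}$ are invariant. So are the following:

- covering with at most $e$ pieces taken from at most $d$ clauses, for $1\le d,e\le\infty$;
- covering such that one piece contains all but finitely many solutions;
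- using entailment for goals with finitely many solutions, and θ-subsumption otherwise.

Unions and intersections of invariant criteria are invariant.

### 5.2 Backward Execution

**Theorem 7.** *Over LIA, an invariant criterion preserves termination if and only if it equals $\vdash_m$ for some $m\in\{1,2,\dots,\infty\}$.*

One direction is Theorem 3. For the other, fix an invariant criterion $\vdash$ that preserves termination.

A *family* $(X,\mathcal U)$ consists of a definable set $X\subseteq\mathbb Z^r$ and a finite set $\mathcal U$ of definable subsets of $X$. Write $P[X]$ for the goal $\bot\leftarrow P(\bar x)\land\bar x\in X$. The family is *accepted* if

$$\{P[U]\mid U\in\mathcal U\}\vdash P[X].$$

By invariance, this does not depend on $P$. Families with $X=\emptyset$ or $X\in\mathcal U$ are accepted, since $\vdash$ contains θ-subsumption. The *family of* $(\mathcal G,G)$ is $\mathrm{Sol}(G)$ with its pieces.

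We first show that $\vdash$ cannot depend on which clause a piece comes from.

**Lemma 8.** *We have $\mathcal G\vdash G$ if and only if the family of $(\mathcal G,G)$ is accepted.*

*Proof.* If the family is accepted, apply invariance, choosing for each $P[U]$ a member of $\mathcal G$ that has the piece $U$.

Conversely, let $\mathcal G\vdash G$. The case $c(\mathcal G,G)\le1$ is immediate. Otherwise, θ-subsumption can saturate $\Sigma(\mathcal G,G,\mathcal Z)$, so some $\vdash$-run reaches a saturated state $\mathcal H$. Let $i$ be least with $D\otimes Z_i\notin\mathcal H$. Then $i\ge1$, and $\mathcal H\vdash D\otimes Z_i$ by saturation.

Identify $\mathrm{Sol}(D\otimes Z_i)$ with $\mathrm{Sol}(G)$. The goals $D\otimes Z_{i'}$ in $\mathcal H$ have only an empty piece. By Lemma 4(b), every other goal in $\mathcal H$ that has a match into $D\otimes Z_i$ is some $C_\theta$. That match is unique, and by (9) its piece is $[C,\theta]$. Invariance now shows that the family of $(\mathcal G,G)$ is accepted. ∎

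Next, accepted families can be pulled back along functions and refined. For $Y'\subseteq Y$, write $\mathcal V|Y'$ for $\{V\cap Y'\mid V\in\mathcal V\}$.

**Lemma 9.** *Let $(X,\mathcal U)$ be accepted, let $(Y,\mathcal V)$ be a family, and let $f:Y\to X$ be definable. If $(f^{-1}U,\ \mathcal V|f^{-1}U)$ is accepted for every $U\in\mathcal U$, then $(Y,\mathcal V)$ is accepted.*

*Proof.* We may assume $Y\ne\emptyset$. Consider the linear rules

$$
\begin{aligned}
S&\leftarrow P(\bar x)\land\bar x\in X, &\qquad P(\bar x)&\leftarrow Q(\bar y)\land\bar y\in Y\land\bar x=f(\bar y),\\
Q(\bar y)&\leftarrow W(\bar y,n), & W(\bar y,n)&\leftarrow W(\bar y,n+1).
\end{aligned}
$$

The input goals are $\bot\leftarrow S$, all $P[U]$ with $U\in\mathcal U$, all $Q[V]$ with $V\in\mathcal V$, and $W[Y\times\{0\}]$.

The goals $\bot\leftarrow S$, $P[X]$, $Q[Y]$ and $W[Y\times\mathbb Z]$ are derivable, and they θ-subsume every derivable goal. By Theorem 3, θ-subsumption can saturate the system. Hence some $\vdash$-run reaches a saturated state $\mathcal H$.

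This run never adds the resolvent $P[X]$ of $\bot\leftarrow S$, because $(X,\mathcal U)$ is accepted. Nor does it add the resolvent $Q[f^{-1}U]$ of $P[U]$, which the input goals $Q[V]$ subsume by hypothesis and invariance. So it adds only goals $W[V\times\mathbb Z]$ with $V\in\mathcal V$, which are their own resolvents, and goals $W[Y\times\{i\}]$.

Let $i\ge0$ be least with $W[Y\times\{i\}]\notin\mathcal H$. By saturation, $\mathcal H\vdash W[Y\times\{i\}]$. Each goal in $\mathcal H$ has at most one non-empty piece here, and that piece is $V\times\{i\}$ for some $V\in\mathcal V$. By invariance, $(Y,\mathcal V)$ is accepted. ∎

Call $(Y,\mathcal V)$ an *$m$-cover* if any $m$ points of $Y$ lie in a common member of $\mathcal V$.

**Lemma 10.** *Let $m\ge1$. If some accepted family is not an $(m+1)$-cover, then every $m$-cover is accepted.*

*Proof.* Let $(X,\mathcal U)$ be accepted, and let $a_0,\dots,a_m\in X$ lie in no common member of $\mathcal U$. Let $(Y,\mathcal V)$ be an $m$-cover. Divide $Y$ into non-empty *cells*, where two points share a cell if they lie in the same members of $\mathcal V$. The cells are definable and finite in number. We use induction on their number.

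Suppose there are at most $m$ cells. If $Y=\emptyset$, the family is accepted. Otherwise, choose one point from each cell. A member of $\mathcal V$ contains all these points and therefore equals $Y$, so the family is again accepted.

If there are more than $m$ cells, distribute them into $m+1$ non-empty groups, and let $f$ map the points of group $l$ to $a_l$. This function is definable. Each $U\in\mathcal U$ misses some $a_l$, so $f^{-1}U$ is a union of cells that omits a whole group. Thus $(f^{-1}U,\mathcal V|f^{-1}U)$ is an $m$-cover with fewer cells, and it is accepted by induction. Lemma 9 completes the proof. ∎

*Proof of Theorem 7.* Every accepted family is a $1$-cover, since $\vdash$ is contained in entailment. If every accepted family is an $m$-cover for all $m$, then Lemma 8 shows that $\vdash$ is contained in $\vdash_\infty$, and the two are equal. Otherwise, let $m$ be the largest integer such that all accepted families are $m$-covers. By Lemma 10, the accepted families are exactly the $m$-covers. By Lemma 8, $\vdash$ equals $\vdash_m$. ∎

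**Example 3.** Allowing at most $e$ substitutions, with $2\le e<\infty$, does not preserve termination. This criterion accepts two points covered by singletons, which among the $\vdash_m$ only $\vdash_1$ does. But it rejects $e+1$ points covered by singletons, so it is not $\vdash_1$.

### 5.3 Forward Execution

The definitions carry over to FE if we replace goals by facts and hyper-SLD resolution by unit hyper-resolution. The solutions of a fact are the ground atoms it asserts. One fact has at most one match into another.

**Corollary 11.** *Over LIA, an invariant criterion on facts preserves termination of FE if and only if it equals $\vdash_m$ for some $m\in\{1,2,\dots,\infty\}$.*

*Proof.* Lemma 1(a) is unchanged. For the analogue of Lemma 1(b), let $F$ be a hyper-resolvent of facts $F_1,\dots,F_k$, each $\vdash_m$-subsumed by a set $\mathcal F$, with $m$ finite. Any $m$ solutions of $F$ are derived from $m$ solutions of each $F_j$, and these are solutions of a single $F_j'\in\mathcal F$. The hyper-resolvent of $F_1',\dots,F_k'$ with the same rule then has the given $m$ solutions. The case $m=\infty$ follows by intersection, and Lemma 2 and Theorem 3 follow as before.

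For the converse, Lemma 8 is immediate from invariance, since each fact has at most one piece. The system of Lemma 9 is linear. Turn its goals into facts, and exchange the head atom and the body atom of each rule. FE on the result derives the same sets as BE on the original, which proves Lemma 9 for facts. The rest of the proof is unchanged. ∎

### 5.4 The Cost of the Safe Criteria

The intermediate members of the chain do not provide cheaper checks than entailment.

**Proposition 12.** *For every fixed finite $m$, deciding $\vdash_m$ and deciding entailment between goals are polynomial-time many-one reducible to each other.*

*Proof.* For each tuple $(C_1,\dots,C_m)\in\mathcal G^m$, form a goal that has the atoms of all $C_l$, on disjoint variables, and the *disjunction* of their constraints. Let $\mathcal G'$ be the set of these goals. The pieces of $(\mathcal G',G)$ are the unions of $m$ pieces of $(\mathcal G,G)$, with repetition allowed. Hence $\mathcal G\models G$ if and only if $\mathcal G'\vdash_m G$.

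Conversely, replace each predicate by one with $m$ copies of its arguments, and each constraint by the conjunction of its $m$ copies. This keeps the matches and replaces every solution set and every piece by its $m$-th Cartesian power. Hence $\vdash_m$ holds before the translation if and only if entailment holds after it. ∎

Although they preserve termination, these criteria can still lengthen runs. This includes entailment itself.

**Proposition 13.** *For every fixed finite $m$, there are systems of size polynomial in $k$ that θ-subsumption can saturate in two steps, while $\vdash_m$ needs at least $(1+1/m)^k$ steps under every strategy.*

*Proof.* Let $C$ be $\bot\leftarrow P_1(1)\land\dots\land P_k(1)$. Let $G$ have the atoms $P_j(x_{j,l})$ for $1\le j\le k$ and $0\le l\le m$. Its constraint says that, for each $j$, exactly one $x_{j,l}$ is $0$ and the others are $1$.

For any $m$ solutions and each $j$, some $x_{j,l}$ equals $1$ in all of them. Thus $\{C\}\vdash_m G$. There are $(m+1)^k$ solutions, and each piece contains $m^k$ of them. So $c(\{C\},G)\ge(1+1/m)^k>1$, and Lemma 4 applies to $\Sigma(\{C\},G,\mathcal Z)$. ∎

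## 6 Pairwise Subsumption over Bit-Vectors

Over bit-vectors, $\vdash_{\mathrm{pw}}$ always terminates, so the question becomes how long it takes. Let $K$ be the number of ground atoms over the predicates of a system.

### 6.1 Upper Bounds

**Proposition 14.** *Every run with $\vdash_{\mathrm{pw}}$ has at most $2^{2^K}$ steps. Every run with entailment has at most $2^K$ steps, and the breadth-first run with entailment is saturated after $K$ rounds.*

*Proof.* There are $2^K$ sets of ground atoms. A run with $\vdash_{\mathrm{pw}}$ never adds two goals that are violated by exactly the same sets. With entailment, each added goal is violated by a set that violates no earlier goal. This gives the two bounds on steps.

Let $T(I)$ be $I$ together with all atoms obtainable from $I$ by one rule application. Then $I$ violates a member of $\mathcal H\cup\mathit{HSLD}(\mathcal R,\mathcal H)$ if and only if $T(I)$ violates a member of $\mathcal H$. By induction, $I$ violates a goal present after $r$ rounds if and only if $T^r(I)$ violates an input goal. Since $T^{K+1}(I)=T^K(I)$, round $K+1$ adds nothing. ∎

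### 6.2 A Matching Lower Bound

We make two rules simulate doubly exponentially many automata at once, each storing one bit of a counter. This is the idea behind Kozen's lower bound for intersections of automata [5]. Here, the automaton is selected by the set of ground atoms on which a goal is tested.

Let $n\ge1$ and $N=2^n$. We use predicates $E(i,b)$ and $Q(i,r,v)$. The argument $i$ has $n$ bits, $b$ and $v$ have one bit, and $r\in\{<,=,>\}$ is coded in two bits. Thus $K=10N$.

Define a partial function $\delta((i,r,v),b,e)$ for bits $b$ and $e$ as follows. If $r$ is "$=$", let $s$ be the relation in which $b$ stands to $e$. Otherwise let $s=r$. For $i<N-1$, the value is $(i+1,s,v)$. For $i=N-1$, the value is $(0,{=},v')$, where

$$
v'=\begin{cases}
0&\text{if $s$ is $<$ and $v=1$},\\
1&\text{if $s$ is $=$ and $v=0$},\\
v&\text{if $s$ is $>$}.
\end{cases}
$$

In all other cases, $\delta$ is undefined. The system $\mathcal C_n$ has the goal $\bot\leftarrow Q(0,{=},0)$ and, for $e\in\{0,1\}$, the rule

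$$Q(i,r,v)\leftarrow Q(i',r',v')\land E(i,b)\land\delta((i,r,v),b,e)=(i',r',v').$$

It has size $O(n)$. Its derivable goals are the goals $A_u$ for words $u\in\{0,1\}^*$, where $u$ lists the rules applied. The goal $A_u$ has one $Q$-atom and $|u|$ $E$-atoms.

**Lemma 15.** *There is a word $u$ of length at least $2^{2^N}$ such that $A_{u'}$ is $1$-essential for every prefix $u'$ of $u$.*

*Proof.* Let $0\le a<2^N$ have binary digits $a_0,\dots,a_{N-1}$, most significant first. Automaton $a$ starts in $(0,{=},0)$. On the letter $e$, it moves from $(i,r,v)$ to $\delta((i,r,v),a_i,e)$. Let $q_a(u)$ be its state after reading $u$, if defined. Put

$$I(a,q)=\{E(i,a_i)\mid 0\le i<N\}\cup\{Q(q)\}.$$

This set determines the value of $b$ at every rule application. Therefore

$$I(a,q)\text{ violates }A_u\iff q_a(u)=q. \tag{10}$$

Call $u$ *live* if $q_a(u)$ is defined for all $a$. Cut $u$ into blocks of $N$ letters, followed by a remainder of fewer than $N$ letters. Regard the third components $v_a$ of the states as the bits of a counter $z=\sum_a v_a2^a$, initially $0$.

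While reading a block that spells the number $\ell$, automaton $a$ compares $a$ with $\ell$. All automata survive the block exactly when $v_a=1$ for all $a<\ell$ and $v_\ell=0$. In that case, the bits below $\ell$ become $0$, bit $\ell$ becomes $1$, and the others are unchanged. So exactly one block keeps the word live, unless all bits are $1$, and this block increments $z$.

Put $L=2^{2^N}$. For each $z<L$, there is thus exactly one live word $u_z$ consisting of $z$ blocks. The live words are the words $u_zp$ with $z<L$ and $|p|<N$.

A live word $u_zp$ is determined by the states of all automata. Their third components give $z$, and their first components give $|p|$. The second component is "$=$" exactly for those $a$ whose digits begin with $p$.

Now let $u$ be live, and suppose that $A_w$ entails $A_u$. By (10), each $I(a,q_a(u))$ violates $A_u$, and hence $A_w$. Again by (10), $q_a(w)=q_a(u)$ for all $a$. So $w$ is live and equals $u$. Since $A_u$ has solutions, it is $1$-essential.

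All prefixes of $u_{L-1}$ are live, and this word has length $N(L-1)\ge L$. ∎

**Theorem 16.** *Let $\vdash$ be a pairwise criterion over bit-vectors.*

*(a) On $\mathcal C_n$, every saturated state of a $\vdash$-run contains a goal of derivation depth at least $2^{2^{2^n}}=2^{2^{K/10}}$. Every strategy therefore needs at least this many steps, and breadth-first search needs at least this many rounds. With entailment, $10\cdot2^n$ rounds suffice.*

*(b) If $\vdash$ is not θ-subsumption, then there are systems of size $O(n)$ that θ-subsumption can saturate in two steps, while $\vdash$ needs at least $2^{2^{2^n}}$ steps under every strategy.*

*Proof.* (a) Take $u$ from Lemma 15. Suppose that a saturated state contains the goal of a proper prefix of $u$. It then subsumes the goal of the next prefix, so one of its members entails that goal. As that goal is $1$-essential, the state contains it. By induction, the state contains $A_u$. Each step adds one $E$-atom, so every derivation of $A_u$ has $|u|$ steps. The bound for entailment is Proposition 14.

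(b) Fix a pair with $\mathcal G\vdash G$ and $c(\mathcal G,G)\ge2$, and rename the predicates of $\mathcal C_n$ apart from it. Apply Lemmas 4(a), 5 and 15 to $\Sigma(\mathcal G,G,\mathcal C_n)$. ∎

Together with Proposition 14, this shows that the worst-case number of steps and of rounds for pairwise disjunctive subsumption is $2^{2^{\Theta(K)}}$.

## 7 Related Work

Subsumption modulo constraints has been studied in databases and in logic programming.

### 7.1 Query Containment and Rewriting

θ-subsumption goes back to Plotkin [2]. For conjunctive queries without comparisons, one homomorphism suffices to establish containment [6], also in a union of queries [7]. The criteria studied here therefore coincide in that setting. Klug [8] showed that one homomorphism no longer suffices in the presence of order comparisons.

The closest work on pruning is that of König et al. [3]. They fix homomorphic subsumption, vary the rewriting operator, and identify prunability as a sufficient condition for completeness and termination. They also show that rewriting one piece of a query at a time can violate it. We fix the operator of [1] and vary the criterion. Our divergence results occur although BE remains refutationally complete, and Theorem 7 gives a condition that is also necessary.

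### 7.2 Constraint Logic Programming

Srivastava [9] shows that subsumption is coNP-complete in constraint query languages with linear arithmetic, and gives polynomial-time sufficient conditions. Tests against single stored constraints are used in constraint-based model checking [10] and in tabled constraint logic programming [11]. It is well known that such tests can miss a fixed point that entailment would detect. Our results concern the opposite effect, in which strengthening the test causes divergence.

The closure property of Lemma 9 combines the stability and transitivity axioms of a Grothendieck topology. The resulting chain resembles the classification of the levels of simplicial sets by dimension [12]. We use no result from that theory.

## 8 Conclusion

Over LIA, an invariant subsumption test that preserves termination is either θ-subsumption or as hard as entailment. Among pairwise tests, θ-subsumption is the only one that preserves termination, even without invariance. Over bit-vectors, pairwise tests can require triply exponential depth. These are worst-case results, and they do not say how often the effect occurs in verification benchmarks. We have also not classified criteria that are not invariant, such as tests that inspect the number of atoms in a goal, beyond what Theorem 6 covers. For an implementation, the results suggest using either θ-subsumption or entailment against the whole set of stored clauses.
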